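# Covariance Function Estimation When a Few Curves Are Rough: A Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Yuan (2010) showed that the covariance function of $n$ curves, each measured with noise at $m$ random locations, can be estimated at essentially the univariate rate when the Sobolev norm of order $\alpha>1/2$ of the sample path has a second moment. We determine how far this moment can be lowered. For periodic curves with light-tailed values whose Sobolev norm has a bounded $p$th moment, we find the minimax rate up to constants, for every $m\ge2$ when $1\le p\le2$ and for bounded $m$ when $0<p<1$. The minimax lower bounds are for normal errors and uniform locations. The upper bounds allow errors with all moments finite and an unknown design density bounded away from zero and infinity.

In this setting the rate of Cai and Yuan remains attainable for all $m$ if and only if $p\ge 2-1/(2\alpha)$, although the covariance function can leave their tensor product space for every $p<2$. For bounded $m$, the covariance is polynomially harder to estimate than the mean exactly when $|p-1|<1-1/(2\alpha)$. For $1\le p<2-1/(2\alpha)$ there is a second phase transition in $m$. The rates are attained by sorting the curves according to their apparent roughness and solving a semidefinite program in each group.

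**Key words:** Covariance function, functional data, minimax lower bound, moment condition, nuclear norm, phase transition, Sobolev space.

## 1 Introduction

The covariance function is the starting point of most analyses of functional and longitudinal data. It is a function of two variables, and a basic question is whether it must be estimated at a two-dimensional rate.

Let $X$ be a process on $[0,1]$ with mean $\mu_0$ and covariance function $C_0$, and let $X_1,\dots,X_n$ be independent copies. We observe
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m;\quad i=1,\dots,n, \tag{1}$$
where the curves, the locations $T_{ij}$ and the errors $\varepsilon_{ij}$ are mutually independent. The loss is integrated squared error.

For twice differentiable paths and bounded $m$, bivariate smoothing gives the rate $n^{-2/3}$ (Hall, Müller and Wang, 2006). Cai and Yuan (2010) found that much more is possible. If the paths lie in a space $\mathcal H$ of smoothness $\alpha$ and $\mathbb E\|X\|_{\mathcal H}^2<\infty$, then $C_0\in\mathcal H\otimes\mathcal H$. Under fourth moment conditions, regularization in this space attains the rate
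$$(\log n/(nm))^{2\alpha/(2\alpha+1)}+n^{-1}. \tag{2}$$
Apart from the logarithm, this is the optimal rate for the mean (Cai and Yuan, 2011).

Several authors have built on this result. Wong and Zhang (2019) and Wang, Wong and Zhang (2022) added positivity and trace norm penalties, and Gupta and Sriperumbudur (2026) studied spectral regularization. Chang and Hu (2026) compared smoothness of the paths with smoothness of the covariance alone. Yan and Yao (2026) dropped the tensor product structure and obtained the minimax rate $n^{-1}+(nm^2)^{-\alpha/(\alpha+1)}$ over bivariate approximation classes of order $\alpha$.

The condition $\mathbb E\|X\|_{\mathcal H}^2<\infty$ asks for more than smooth paths. It also limits how often a subject can fluctuate much faster than the others. For example, $X(t)=\cos(2\pi Jt+U)$, with a random integer $J$ and a random phase $U$, is bounded and analytic, but it satisfies the condition only if $\mathbb E|J|^{2\alpha}<\infty$.

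The goal of this paper is to find out how much of the condition is needed. We take $\mathcal H$ to be the periodic Sobolev space, require the values of $X$ to have light tails, and bound only the $p$th moment of $\|X\|_{\mathcal H}$. Put
$$p_*=2-\frac1{2\alpha}.$$
For $1\le p\le2$, normal errors and uniform locations, we show that the minimax rate is
$$\frac1n+(nm)^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{2\alpha p+1}{2\alpha p+3}}\,m^{-\frac{4\alpha p+4-p}{2\alpha p+3}}, \tag{3}$$
except that at $p=p_*$ the last term carries a factor $(\log n)^{(2\alpha-1)/(2\alpha+1)}$. For $0<p<1$ we find the minimax rate when $m$ is bounded.

The rate (2) therefore survives down to $p=p_*$ and no further. Membership in $\mathcal H\otimes\mathcal H$ cannot be the reason, since it may fail for every $p<2$. For such $p$ and bounded $m$, we also show that every linear smoother of the raw covariances loses a power of $n$. As an illustration, take $\alpha=2$ and $m$ bounded. The best earlier bound we know of that applies for $1\le p<2$ is $n^{-2/3}$, from Yan and Yao (2026). The true rate is $n^{-5/7}$ at $p=1$ and $n^{-4/5}$ for $p>7/4$.

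The exponent of $m$ in the last term of (3) has a separate cause. With more measurements, a rough curve can be recognized from its own data even when it cannot be reconstructed. Our estimator uses this fact, and the least favorable curves are those just too faint to be recognized.

Some of our tools are borrowed. Nuclear norm arguments for covariance functions appear in Koltchinskii, Lounici and Tsybakov (2015). The roughness statistic is the variance estimate of Rice (1984). The failure of linear methods parallels that found by Donoho and Johnstone (1998) for spatially inhomogeneous functions. Here the inhomogeneity is across subjects.

Section 2 describes the estimator and Section 3 its computation. Section 4 gives the upper and lower bounds, and Section 5 discusses what remains open. Proofs are in Section 6, with two technical lemmas deferred to the Appendix.

## 2 Methodology

### 2.1 Covariance functions and rough curves

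Let $\varphi_1=1$, $\varphi_{2l}(t)=\sqrt2\cos(2\pi lt)$ and $\varphi_{2l+1}(t)=\sqrt2\sin(2\pi lt)$. For $\alpha>1/2$, let $\mathcal H$ be the space with norm
$$\Big\|\sum_j x_j\varphi_j\Big\|_{\mathcal H}^2=\sum_j j^{2\alpha}x_j^2 .$$
We use the same notation for coefficient vectors. We write $\|\cdot\|$ for $L_2$ norms, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. A *dyadic* number is one of $1,2,4,\dots$

Fix $0<p\le2$ and $M_0>1$, and put $q=2-p$. We assume the following throughout.

(a) The law of $X$ belongs to the class $\mathcal P_p$ defined by
$$\sup_t\mathbb E\big[(1+\|X\|_{\mathcal H}^p)\,e^{|X(t)|}\big]\le M_0 .$$

(b) The $T_{ij}$ are i.i.d. with an unknown density $f$ satisfying $0<f_0\le f\le f_1$.

(c) The $\varepsilon_{ij}$ are i.i.d. with mean zero, variance $\sigma_0^2>0$ and finite moments of all orders.

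For uniformly bounded curves, (a) is simply a bound on $\mathbb E\|X\|_{\mathcal H}^p$. For suitable $M_0$, the class also contains the Gaussian members of the class of Cai and Yuan.

Let $\eta$ be a fair sign, let $J$ be independent of it with $P(J=2^l)\propto4^{-\alpha l}$ for $l\ge0$, and put $X=c\eta\varphi_J$. For any $p<2$ this process satisfies (a) when $c$ is small. Yet
$$\|C_0\|_{\mathcal H\otimes\mathcal H}^2=c^4\sum_l\{4^{\alpha l}P(J=2^l)\}^2=\infty .$$
We therefore need a replacement for the tensor product space.

Let $D$ be dyadic and $\mathcal J\subset\{1,\dots,D-1\}$. For dyadic $g\le D$, let $\Omega_g$ be the diagonal matrix with entries $g^{\alpha p}\{1+(j/g)^{2\alpha}\}$, $j\in\mathcal J$. Define the compact convex set
$$\mathcal K(A)=\Big\{\sum_gM_g:\ M_g\succeq0,\ \sum_g\operatorname{tr}(M_g\Omega_g)\le A\Big\}. \tag{4}$$
The matrix $M_g$ stands for the contribution of the curves whose typical frequency is $g$.

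**Theorem 1** *(i) If $z$ is a random vector in $\mathbb R^{\mathcal J}$ and $(1+4^\alpha)\,\mathbb E(|z|^q\|z\|_{\mathcal H}^p)\le A$, then $\mathbb Ezz^\top\in\mathcal K(A)$.*

*(ii) Let $\Delta$ be the difference of two members of $\mathcal K(A)$. There are numbers $t_g\ge0$ with $\sum_gt_g\le2A$ such that every submatrix of $\Delta$ with row indices at least $r$ and column indices at least $k$ has nuclear norm at most*
$$\sum_gt_g\,g^{-\alpha p}\min(1,g/r)^\alpha\min(1,g/k)^\alpha .$$

### 2.2 Covariance function estimate

Let $n\ge3$ and $m\ge2$. If $p<1$, keep only two measurements per curve and set $m=2$. Put
$$\beta=\alpha\min(p,1),\qquad\delta=(nm)^{-2\beta/(2\beta+1)} .$$
Let $D$ and $m_0$ be the smallest dyadic numbers with $D\ge2(nm)^{1/(2\beta+1)}$ and $m_0\ge m$. Write $\varphi=(\varphi_1,\dots,\varphi_{D-1})^\top$, and let $\mathcal J=\{j:m_0\le j<D\}$, which may be empty. Let $n'=\lfloor n/3\rfloor$ and $\nu=\max(1,\lfloor m/3\rfloor)$.

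*Coefficients.* Let $\hat G$ be the average of $\varphi(T_{ij})\varphi(T_{ij})^\top$ over $2n'<i\le3n'$ and $j\le m$. Set $\tilde\varphi=\hat G^{-1}\varphi$ if $\hat G\succeq(f_0/2)I$, and $\tilde\varphi=0$ otherwise. For $i\le n'$ put
$$u_i=\frac1\nu\sum_{j=1}^{\nu}Y_{ij}\tilde\varphi(T_{ij}),\qquad v_i=\frac1\nu\sum_{j=\nu+1}^{2\nu}Y_{ij}\tilde\varphi(T_{ij}).$$

*Sorting by roughness.* Suppose $m\ge6$ and regard $[0,1]$ as a circle. Among the locations $T_{ij}$ with $2\nu<j\le3\nu$, let $T_{ij^+}$ be the one following $T_{ij}$. Put
$$Q_i=\frac1{2\nu}\sum_{j=2\nu+1}^{3\nu}(Y_{ij}-Y_{ij^+})^2,\qquad S_i=\sqrt m\,|Q_i-Q_{i+n'}| .$$
Subtracting $Q_{i+n'}$ removes the unknown error variance. Let $\bar\ell=\lceil\log_2\sqrt m\rceil$. Assign curve $i\le n'$ to the smallest $\ell\in\{0,\dots,\bar\ell-1\}$ with $S_i\le2^\ell$, or to $\bar\ell$ if there is none. If $m<6$, put $\bar\ell=0$ and assign every curve to group $0$. Let $I_{i\ell}$ indicate that curve $i$ is in group $\ell$, and define
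$$Z_\ell=\frac1{n'}\sum_{i\le n'}I_{i\ell}\,u_iv_i^\top .$$

*Projection.* Let $A_\ell=A_*(2^\ell/\sqrt m)^{q/2}$, where $A_*$ is a constant. Form $\hat M_\ell$ from $Z_\ell$ by replacing its $\mathcal J\times\mathcal J$ corner with the Frobenius projection of that corner onto $\mathcal K(A_\ell)$. Let $\hat\mu$ be the projection of the average of the $u_i$ onto the Euclidean ball of radius $M_0$. The estimate is
$$\hat C(s,t)=\varphi(s)^\top\Big(\sum_{\ell=0}^{\bar\ell}\hat M_\ell-\hat\mu\hat\mu^\top\Big)\varphi(t). \tag{5}$$

Groups with small $\ell$ contain little high-frequency signal, so their constraint is tight. Groups with large $\ell$ contain few curves, so they contribute little noise.

## 3 Computation

Computing (5) requires $\bar\ell+1$ projections. By (4), each is a least squares problem in $\log_2D+1$ positive semidefinite matrices of order less than $D$, subject to one linear inequality. It is thus a semidefinite program of size polynomial in $nm$. Symmetrizing $\hat C$ and removing its negative eigenvalues gives a valid covariance function and does not increase the loss.

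For principal components the projections can be skipped. Let $\check C$ be obtained from (5) by using $Z_\ell$ in place of $\hat M_\ell$, symmetrizing, and removing the negative eigenvalues. Its eigenfunctions $\check\psi_k$ come from a single matrix eigendecomposition.

## 4 Rates of Convergence

We consider the following range of parameters.

(R) Either $1\le p\le2$ and $m\ge2$ is arbitrary, or $0<p<1$ and $2\le m\le\bar m$ for a fixed $\bar m$. In both cases $n\ge3$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha,p,M_0,f_0,f_1,A_*$, the error law and, when $p<1$, on $\bar m$. Define
$$\kappa=(nm^{1+p/2})^{1/(2\alpha p+3)},\qquad R_{n,m}=\frac1n+\delta+\frac{\kappa^2}{nm^2}\,L_n,$$
where $L_n=(\log n)^{(2\alpha-1)/(2\alpha+1)}$ if $p=p_*$, and $L_n=1$ otherwise. For $p\ge1$ this is the rate described in (3).

**Theorem 2** *Assume (a)–(c) and (R). If $A_*$ is a sufficiently large constant, then*
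$$\sup_{\mathcal P_p}\mathbb E\|\hat C-C_0\|^2\lesssim R_{n,m}.$$

The last term of $R_{n,m}$ is at most $\delta$ when $p>p_*$, and at most $(\log n/(nm^2))^{2\alpha/(2\alpha+1)}$ when $p=p_*$. Hence (2) is attained whenever $p\ge p_*$.

For $1\le p<p_*$ there are three phases. The last term dominates when $m\ll n^\gamma$, where
$$\gamma=\frac{2\alpha(p_*-p)}{(4\alpha^2+2\alpha-1)p+2\alpha+4}<\frac1{2\alpha}.$$
The univariate term dominates between $n^\gamma$ and $n^{1/(2\alpha)}$, and $1/n$ dominates thereafter. For $\alpha=2$ and $p=1$ the three rates are $n^{-5/7}m^{-11/7}$, $(nm)^{-4/5}$ and $n^{-1}$, with transitions at $n^{1/9}$ and $n^{1/4}$.

The new phase does not affect a fixed principal component.

**Corollary 3** *Assume (a)–(c) and $1\le p\le2$. Then $\sup_{\mathcal P_p}\mathbb E\|\check C-C_0\|_{\rm op}^2\lesssim n^{-1}+\delta$. If the $k$th eigenvalue of $C_0$ is simple and lies at distance at least $d_k>0$ from the rest of the spectrum, its eigenfunction $\psi_k$ satisfies*
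$$\mathbb E\min_\pm\|\check\psi_k\pm\psi_k\|^2\lesssim d_k^{-2}\big\{n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}\big\}.$$

Our main result is that Theorem 2 cannot be improved. This includes the logarithm at $p_*$.

**Theorem 4** *Assume (R), and suppose that the locations are uniform and the errors are normal. There is $c>0$ such that every estimate $\tilde C$ satisfies*
$$\sup_{\mathcal P_p}P\big(\|\tilde C-C_0\|^2\ge cR_{n,m}\big)\ge1/16 .$$
*The supremum may be restricted to processes with mean zero and $\sup_t|X(t)|\le1$.*

For sparse designs, the two theorems tell us exactly when the second argument of $C_0$ is costly.

**Corollary 5** *Let $2\le m\le\bar m$, with uniform locations and normal errors, and allow constants to depend on $\bar m$. The minimax risks over $\mathcal P_p$ have the following orders.*

| Range of $p$ | Mean | Covariance |
|---|---|---|
| $0<p\le\frac1{2\alpha}$ | $n^{-\frac{2\alpha p}{2\alpha p+1}}$ | $n^{-\frac{2\alpha p}{2\alpha p+1}}$ |
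| $\frac1{2\alpha}<p<p_*$ | $n^{-\frac{2\beta}{2\beta+1}}$ | $n^{-\frac{2\alpha p+1}{2\alpha p+3}}$ |
| $p=p_*$ | $n^{-\frac{2\alpha}{2\alpha+1}}$ | $n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{\frac{2\alpha-1}{2\alpha+1}}$ |
| $p_*<p\le2$ | $n^{-\frac{2\alpha}{2\alpha+1}}$ | $n^{-\frac{2\alpha}{2\alpha+1}}$ |

*The two risks differ by a power of $n$ if and only if $|p-1|<1-1/(2\alpha)$.*

Finally, a nonlinear step is necessary. Call an estimate a *linear smoother* if it has the form $g_0+\sum_i\sum_{j<l}Y_{ij}Y_{il}\,g_{ijl}$, where the functions $g_0$ and $g_{ijl}$ may depend on all the locations but not on the responses. The estimator of Cai and Yuan, with known zero mean and any nonrandom tuning parameter, is an example.

**Theorem 6** *Assume (b) and (c), and let $0<p\le2$ and $m\ge2$. Every linear smoother has maximum risk at least $c(nm^2)^{-\alpha p/(\alpha p+1)}$ over the mean zero members of $\mathcal P_p$.*

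For bounded $m$ and any $p<2$, this exceeds $R_{n,m}$ by a power of $n$.

## 5 Discussions

For periodic curves with light-tailed values, the second moment assumed by Cai and Yuan is sharp for their tensor product theorem and for their estimator with nonrandom tuning. Their rate, however, needs only the moment of order $2-1/(2\alpha)$, and their rate for principal components needs only the first moment.

Three questions remain open. First, we have not determined the rate when $p<1$ and $m$ grows. Second, the estimator uses $\alpha$, $p$ and bounds on the model constants, and we have not studied adaptation. Third, our assumptions on the size of $X(t)$ and $\varepsilon$ are stronger than the fourth moments used by Cai and Yuan. The proof uses only finitely many moments, but their number depends on $\alpha$ and $p$.

## 6 Proofs

Sums over $g$, $r$ and $k$ run over dyadic numbers.

### 6.1 Proof of Theorem 1

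For $z\ne0$, choose the dyadic $g=g(z)\le D$ with $g^\alpha\le\|z\|_{\mathcal H}/|z|<(2g)^\alpha$. Then
$$z^\top\Omega_gz=g^{\alpha p}\big(|z|^2+g^{-2\alpha}\|z\|_{\mathcal H}^2\big)\le(1+4^\alpha)|z|^q\|z\|_{\mathcal H}^p .$$
Taking $M_g=\mathbb E[zz^\top1\{g(z)=g\}]$ proves (i).

Let $M\succeq0$ with $\operatorname{tr}(M\Omega_g)=t$. Its diagonal entries with index at least $r$ sum to at most $tg^{-\alpha p}\min(1,g/r)^{2\alpha}$. Write $M=VV^\top$. A submatrix of $M$ has the form $V_1V_2^\top$, where $V_1$ and $V_2$ consist of rows of $V$, and $\|V_1V_2^\top\|_*\le\|V_1\|_F\|V_2\|_F$. Summing over $g$ and over the two members proves (ii). ∎

### 6.2 Proof of Theorem 2

Recall that $m=2$ if $p<1$, and note that $D/(nm)\asymp D^{-2\beta}\asymp\delta$. Put $B=1+\|X\|_{L_4}$ and $B_{st}=B+|X(s)|+|X(t)|$. Since $\|X\|_{L_4}^j\le1+\int|X|^{4j}$, condition (a) gives, for each fixed $j\ge1$,
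$$\sup_{s,t}\mathbb E\big[(1+\|X\|_{\mathcal H}^p)B_{st}^j\big]\lesssim1 . \tag{6}$$
Let $X_{\ge k}=\sum_{j\ge k}\langle X,\varphi_j\rangle\varphi_j$. From $\|X_{\ge D}\|\le\min(\|X\|,D^{-\alpha}\|X\|_{\mathcal H})$ and (6),
$$\mathbb E\big[(1+\|X\|)\|X_{\ge D}\|\big]\lesssim D^{-\beta}\asymp\delta^{1/2}. \tag{7}$$

We drop the index $i$ for a generic curve. Define
$$x=\int X\varphi,\qquad\tilde x=\int X\tilde\varphi f,\qquad\xi=u-\tilde x,\qquad\xi'=v-\tilde x .$$
Given $X$ and $\hat G$, the variables $I_\ell,\xi,\xi'$ are independent, and $\xi,\xi'$ are centered. Put
$$M_\ell=\mathbb E(I_\ell xx^\top),\qquad W_\ell=\frac1{n'}\sum_{i\le n'}I_{i\ell}\,\xi_i\xi_i'^\top,\qquad N_\ell=2^\ell nm^2 .$$
The next two lemmas are proved in the Appendix.

**Lemma 7** *For $0\le\ell\le\bar\ell$,*
$$\sup_{s,t}\mathbb E(I_\ell B_{st}^4)\lesssim2^{-\ell},\qquad\mathbb E\big(I_\ell\|X_{\ge m_0}\|^q\|X\|_{\mathcal H}^p\big)\lesssim(2^\ell/\sqrt m)^{q/2}.$$

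**Lemma 8** *Each entry of $W_\ell$ has second moment $\lesssim1/N_\ell$. Moreover, fix $\epsilon\in(0,1)$ and a family of index rectangles $\Gamma$. Suppose that each rectangle has a dyadic label $k\le D$ and sides at most $2k$, and that at most $2\log_2(2k)$ rectangles have label $k$. Then there is a random variable $\Xi_\ell\ge1$, with $\mathbb E\Xi_\ell^2\lesssim1$, such that the corresponding submatrices all satisfy*
$$\|W_\ell^\Gamma\|_{\rm op}\le\Xi_\ell\max\{(k/N_\ell)^{1/2},\delta^{1-\epsilon}\}.$$

*Step 1: the design.* Let $G=\int\varphi\varphi^\top f$, so that $G\succeq f_0I$. We always have $|\varphi|^2\le2D$, $|\tilde\varphi|^2\lesssim D$ and, by Bessel's inequality, $|\tilde x|\lesssim\|X\|$. The matrix Chernoff bound (Tropp, 2012) shows that $\hat G\succeq(f_0/2)I$ fails with probability at most $D\exp\{-f_0n'm/(16D)\}\lesssim\delta$. When it holds,
$$\tilde x-x=\hat G^{-1}\Big\{(G-\hat G)x+\int X_{\ge D}\,\varphi f\Big\}.$$
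For fixed $x$ we have $\mathbb E|(G-\hat G)x|^2\le(n'm)^{-1}\int(\varphi^\top x)^2|\varphi|^2f\lesssim\delta|x|^2$. Hence
$$\mathbb E\big(|\tilde x-x|^2\mid X\big)\lesssim\delta\|X\|^2+\|X_{\ge D}\|^2 . \tag{8}$$

*Step 2: reduction to the corner.* Write $\operatorname{rms}(H)=(\mathbb E\|H\|_F^2)^{1/2}$. Decompose
$$Z_\ell=M_\ell+F_\ell+F'_\ell+W_\ell .$$
Here $F_\ell=\mathbb E[I_\ell(\tilde x\tilde x^\top-xx^\top)\mid\hat G]$, and $F_\ell'$ is the sample average of $I_\ell(\tilde x\tilde x^\top+\tilde x\xi'^\top+\xi\tilde x^\top)$, centered given $\hat G$.

The pair $(X,I_\ell)$ is independent of $\hat G$. Minkowski's integral inequality, (8) and (7) therefore give
$$\sum_\ell\operatorname{rms}(F_\ell)\lesssim\sum_\ell\mathbb E\big[I_\ell\|X\|(\delta^{1/2}\|X\|+\|X_{\ge D}\|)\big]\lesssim\delta^{1/2}.$$
Since $\mathbb E(|\xi|^2\mid X,\hat G)\lesssim B^2D/m$, Lemma 7 gives $\operatorname{rms}(F_\ell')^2\lesssim2^{-\ell}(n^{-1}+\delta)$. At most $2m_0D$ entries of $W_\ell$ lie outside the corner. By Lemma 8 their second moments sum to $\lesssim2^{-\ell}\delta$.

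The average of the $u_i$ has total conditional variance $\lesssim n^{-1}+\delta$, and its bias is controlled by (8) and (7). Since $\|\mu_0\|\le M_0$, it follows that
$$\mathbb E\|\hat\mu^\top\varphi-\mu_0\|^2\lesssim n^{-1}+\delta. \tag{9}$$
Both functions have norm at most $M_0$, so the same bound holds for their tensor squares. By (7), truncating $\mathbb E(X\otimes X)$ to indices below $D$ changes it by $\lesssim\delta^{1/2}$ in norm.

Let a superscript $\circ$ denote the $\mathcal J\times\mathcal J$ corner. Apply Theorem 1(i) to the restriction of $I_\ell x$ to $\mathcal J$. Together with Lemma 7, it shows that $M_\ell^\circ\in\mathcal K(A_\ell)$ when $A_*$ is large. Let $\Pi_\ell$ be the projection onto this set, and put
$$\Delta_\ell=\Pi_\ell(M_\ell^\circ+W_\ell^\circ)-M_\ell^\circ .$$
Because $\Pi_\ell$ is 1-Lipschitz, the bounds above yield
$$\big(\mathbb E\|\hat C-C_0\|^2\big)^{1/2}\lesssim(n^{-1}+\delta)^{1/2}+\sum_\ell\operatorname{rms}(\Delta_\ell). \tag{10}$$

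*Step 3: blocks.* Fix $\ell$ and write $\Delta,W,A,N,\Xi$ without the index. Note that $A\lesssim1$.

If $p\ge1$, partition the corner into the rectangles $[r,2r)\times[k,2k)$, $m_0\le r\le k<D$, and their transposes. By Theorem 1(ii),
$$\|\Delta^\Gamma\|_*\le\tau_r\,r^{\alpha(1-p)}k^{-\alpha},\qquad\tau_r=\sum_gt_g\min\{(g/r)^{\alpha(1-p)},(g/r)^{\alpha(2-p)}\}. \tag{11}$$
If $p<1$, use instead the rectangles $[m_0,2k)\times[k,2k)$ and $[k,2k)\times[m_0,k)$, and set $r=k$. Then
$$\|\Delta^\Gamma\|_*\le\tau_k\,k^{-\alpha p},\qquad\tau_k=\sum_gt_g\min\{(g/k)^{-\alpha p},(g/k)^{\alpha(1-p)}\}. \tag{12}$$
In both cases each block has rank at most $r$, every $\tau_r$ is at most $2A$, and $\|\Delta^\Gamma\|_*\lesssim k^{-\beta}$. If $p\notin\{1,2\}$, summing geometric series also gives $\sum_r\tau_r\lesssim A$.

The projection property gives $\|\Delta\|_F^2\le\langle W^\circ,\Delta\rangle$. Hence
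$$\|\Delta\|_F^2\le\sum_\Gamma\big(2\langle W^\Gamma,\Delta^\Gamma\rangle-\|\Delta^\Gamma\|_F^2\big)\le\sum_\Gamma\min\big\{r\|W^\Gamma\|_{\rm op}^2,\ 2\|W^\Gamma\|_{\rm op}\|\Delta^\Gamma\|_*\big\}.$$

Apply Lemma 8 and write $\rho=\delta^{1-\epsilon}$. A rectangle with $\rho>(k/N)^{1/2}$ contributes at most a constant times
$$\Xi^2\min(k\rho^2,\rho k^{-\beta})\le\Xi^2\rho^{(1+2\beta)/(1+\beta)} .$$
Choose $\epsilon$ so that $(1-\epsilon)(1+2\beta)/(1+\beta)>1$. There are $O(\log^2D)$ rectangles, so for some $\epsilon'>0$,
$$\|\Delta\|_F^2\lesssim\Xi^2(\Sigma_\ell+\delta^{1+\epsilon'}),\qquad\Sigma_\ell=\sum_\Gamma\min\Big\{\frac{rk}N,\ \Big(\frac kN\Big)^{1/2}\|\Delta^\Gamma\|_*\Big\}.$$
Since $\bar\ell+1\lesssim\log(nm)$, the terms $\delta^{1+\epsilon'}$ contribute $\lesssim\delta^{1/2}$ to (10). It remains to prove that $\Sigma_\ell\lesssim2^{-c\ell}R_{n,m}$ for some $c>0$, with a nonrandom constant.

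*Step 4: summation.* Let $p\ge1$, insert (11), and fix $r$. The first entry of the minimum increases geometrically in $k$. The second decreases geometrically, because $\alpha>1/2$. Up to a constant, the sum over $k\ge r$ is therefore at most their common value at the crossing point. It is also at most a constant times the second entry at $k=r$. Thus
$$\Sigma_\ell\lesssim\sum_r\min\Big\{N^{-\frac{2\alpha}{2\alpha+1}}\big(\tau_r\,r^{\alpha(p_*-p)}\big)^{\frac2{2\alpha+1}},\ \ \tau_r\,r^{\frac12-\alpha p}N^{-\frac12}\Big\}. \tag{13}$$

If $p>p_*$, the first entries sum to $\lesssim N^{-2\alpha/(2\alpha+1)}\le2^{-\ell/2}\delta$.

If $p\le p_*$, let $\kappa_\ell=(A^2N)^{1/(2\alpha p+3)}$. With $A$ in place of $\tau_r$, both entries in (13) equal $\kappa_\ell^2/N$ at $r=\kappa_\ell$. For $p<p_*$ the first then increases geometrically in $r$ and the second decreases geometrically, so $\Sigma_\ell\lesssim\kappa_\ell^2/N$.

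For $p=p_*$ there are at most $\log_2(D/m_0)\lesssim\log n$ values of $r$, and $\sum_r\tau_r\lesssim A$. Hölder's inequality applied to the first entries gives $\Sigma_\ell\lesssim L_n\kappa_\ell^2/N$.

In the last two cases we use
$$\frac{\kappa_\ell^2}{N_\ell}\asymp2^{-\ell\{1-2(1+q)/(2\alpha p+3)\}}\,\frac{\kappa^2}{nm^2}.$$
This decreases geometrically in $\ell$, because $2(1+q)\le4<2\alpha p+3$.

Finally let $p<1$, so that $\bar\ell=0$ and $N\asymp n$. By (12),
$$\Sigma_0\lesssim\sum_{k<D}\min\{k^2/n,\ \tau_kk^{1/2-\alpha p}n^{-1/2}\},\qquad\sum_k\tau_k\lesssim1 .$$
If $\alpha p\le1/2$, this is $\lesssim D^{1/2-\alpha p}n^{-1/2}\asymp\delta$. If $\alpha p>1/2$, splitting the sum at $k=\kappa$ gives $\Sigma_0\lesssim\kappa^2/n$. ∎

### 6.3 Proof of Corollary 3

Apply Lemma 8 to the whole matrix, with label $D$ and $\epsilon=1/4$. This gives
$$\sum_\ell(\mathbb E\|W_\ell\|_{\rm op}^2)^{1/2}\lesssim\{D/(nm^2)\}^{1/2}+(\bar\ell+1)\delta^{3/4}\lesssim\delta^{1/2}.$$
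All other error terms were bounded in Step 2. Symmetrizing does not increase the operator norm error, and removing negative eigenvalues at most doubles it. The second claim follows from $\min_\pm\|\check\psi_k\pm\psi_k\|\le2\sqrt2\,d_k^{-1}\|\check C-C_0\|_{\rm op}$ (Bosq, 2000, Lemma 4.3). ∎

### 6.4 Proof of Theorem 4

We begin with a standard information bound.

**Lemma 9** *Consider laws in $\mathcal P_p$ indexed by $\Theta\in\{\pm1\}^d$, with covariance functions $C_\Theta$. Suppose that $\langle C_\Theta,E_j\rangle=c_j+\omega_j\Theta_j$ for orthonormal functions $E_1,\dots,E_d$ and constants $c_j$ and $\omega_j\ge\omega>0$. Suppose also that, for uniform $\Theta$, the mutual information between $\Theta$ and the data is at most $d/4$. Then every $\tilde C$ satisfies*
$$\max_\Theta P\big(\|\tilde C-C_\Theta\|^2\ge\omega^2d/4\big)\ge1/16 .$$

*Proof.* Let $b_j$ be the posterior mean of $\Theta_j$. Pinsker's inequality and the independence of the coordinates give $\sum_j\mathbb Eb_j^2/2\le\sum_jI(\Theta_j;\text{data})\le d/4$. So every estimate $\hat\Theta$ has $\mathbb E|\hat\Theta-\Theta|^2\ge d/2$.

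Take $\hat\Theta_j=(\langle\tilde C,E_j\rangle-c_j)/\omega_j$, clipped to $[-1,1]$. Then $|\hat\Theta-\Theta|^2\le4d$, so it is at least $d/4$ with probability at least $1/16$. Bessel's inequality completes the proof. ∎

We use repeatedly that the mutual information is at most $n$ times the average Kullback–Leibler divergence from the law of one curve's data to any fixed law. It suffices to treat the three terms of $R_{n,m}$ separately. Below, $c_*$ is a sufficiently small constant.

Let $\psi$ be an orthonormal wavelet with $\lceil\alpha\rceil$ continuous derivatives and support in $[0,K]$, where $K$ is dyadic (Daubechies, 1992). For dyadic $r$ and $0\le I<r$ put
$$w_{rI}(t)=\psi(2Krt-KI)/\|\psi\|_\infty,\qquad\bar w_{rI}(t)=w_{rI}(t-\tfrac12).$$
These functions are supported in $[0,\frac12]$ and $[\frac12,1]$ respectively. They are mutually orthogonal and have squared norm $c_\psi/r$ for a constant $c_\psi$. For fixed $r$ their supports have disjoint interiors. Interpolating between smoothness $0$ and $\lceil\alpha\rceil$ gives $\|\sum_I\pm w_{rI}\|_{\mathcal H}\lesssim r^\alpha$, and likewise for $\bar w$.

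*The two classical terms.* Let $\eta$ be a fair sign. Take $X\equiv c_*\eta$ with probability $\frac12+c_*\Theta/\sqrt n$, and $X=0$ otherwise. The information is at most $4c_*^2$, and Lemma 9 with $d=1$ gives the term $1/n$.

Next, following the rank one construction of Cai and Yuan (2010), take
$$X=c_*\eta\Big(w_{10}+k^{-\alpha}\sum_{J<k}\Theta_J\bar w_{kJ}\Big),\qquad k\asymp(nm)^{1/(2\alpha+1)} .$$
Comparison with $X=c_*\eta w_{10}$ bounds the information by $nmc_*^2k^{-2\alpha}/(2\sigma_0^2)\le k/4$. Lemma 9 applies with $E_J\propto w_{10}\otimes\bar w_{kJ}$ and $\omega\asymp k^{-\alpha-1/2}$. This gives the term $\delta$ when $p\ge1$.

*Faint rough curves.* Put $a=m^{-1/4}$ and $N=nm^2$. Fix dyadic $r,k$ with $m\le r\le k$, a number $0<b\le a$, and an $r\times k$ sign matrix $\Theta$. Let
$$X=a\sum_{I<r}\eta_Iw_{rI}+b\sum_{J<k}\zeta_J\bar w_{kJ}. \tag{14}$$
Here the $\eta_I$ are independent fair signs. Given $\eta$, the $\zeta_J$ are independent signs with
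$$\mathbb E(\zeta_J\mid\eta)=\sin\Big(r^{-1/2}\sum_I\Theta_{IJ}\eta_I\Big).$$
The process is symmetric and bounded by one, and
$$\mathbb E\eta_I\zeta_J=s_r\Theta_{IJ},\qquad s_r=\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\asymp r^{-1/2}. \tag{15}$$

Let $\mathcal L_\Theta$ be the likelihood ratio of one curve's data under (14) relative to $X=0$. Let $\bar{\mathcal L}$ be the same ratio when all the signs in (14) are independent and fair. Write $\mathbb E_0$ for expectation under $X=0$.

**Lemma 10** *For uniform $\Theta$, we have $\mathbb E_\Theta\mathbb E_0(\mathcal L_\Theta-\bar{\mathcal L})^2\lesssim m^2a^2b^2/r$.*

*Proof.* We use the second moment method (see Ingster and Suslina, 2003). For two fixed curves $X,X'$ of the form (14), the $\mathbb E_0$-expectation of the product of their likelihood ratios is
$$\Big(\int e^{XX'/\sigma_0^2}\Big)^m=(\lambda_0+\lambda_1U+\lambda_2V)^m,\qquad U=\frac1r\sum_I\eta_I\eta_I',\quad V=\frac1k\sum_J\zeta_J\zeta_J' .$$
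The equality follows by splitting the exponential into $\cosh$ and $\sinh$. The coefficients do not depend on the signs, and
$$1\le\lambda_0\le\cosh(a^2/\sigma_0^2),\qquad0\le\lambda_1\le c_1a^2,\qquad0\le\lambda_2\le c_1b^2$$
for a constant $c_1$. Since $ma^4=1$, we have $\lambda_0^m\lesssim1$.

If either curve has independent fair signs, then so do the products of signs. The quantity to be bounded therefore equals
$$\mathbb E(\lambda_0+\lambda_1U+\lambda_2V)^m-\mathbb E(\lambda_0+\lambda_1U+\lambda_2V_0)^m .$$
In the first term the two curves are drawn independently given a common uniform $\Theta$. In the second, $V_0$ is an average of $k$ independent fair signs, independent of $U$.

Expand both powers. The monomials that do not involve $V$ or $V_0$ cancel. The other subtracted moments are nonnegative and can be dropped. By symmetry, $\mathbb EU^iV^j=0$ when $i+j$ is odd. The coefficient of $U^iV^j$ is at most $\lambda_0^m(m\lambda_1)^i(m\lambda_2)^j/(i!\,j!)$. As $j\ge1$, $b\le a$ and $ma^2=\sqrt m$, the difference is at most a constant times
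$$\frac{b^2}{a^2}\,\mathbb E\big[\cosh\{c_1\sqrt m(|U|+|V|)\}-1\big]. \tag{16}$$

Given $\eta$ and $\eta'$, the products $\zeta_J\zeta_J'$ are i.i.d., because the columns of $\Theta$ are. Put $\theta=-(r/2)\log\cos(2/\sqrt r)$, which is positive and finite since $r\ge2$. By the identity $2\sin y\sin y'=\cos(y-y')-\cos(y+y')$, the common mean of these products is
$$\varrho(U)=\tfrac12\big\{e^{-\theta(1-U)}-e^{-\theta(1+U)}\big\}=e^{-\theta}\sinh(\theta U).$$
By convexity $|\varrho(U)|\le|U|$, so $|U|+|V|\le2|U|+|V-\varrho(U)|$.

Since $k\ge r$, Hoeffding's inequality shows that $Z=\sqrt r(|U|+|V|)$ satisfies $P(Z>z)\le4e^{-z^2/18}$. Since $m\le r$, the expectation in (16) is at most $(m/r)\,\mathbb E\cosh(c_1Z)\lesssim m/r$. Finally, $mb^2/a^2=m^2a^2b^2$. ∎

*Mixtures.* Take finitely many triples $(r_l,k_l,b_l)$ as above, with distinct $r_l$, such that
$$\sum_l\frac{r_l\sqrt{k_l}}{ab_l\sqrt N}\,(ar_l^\alpha+b_lk_l^\alpha)^p\lesssim1 . \tag{17}$$
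We claim that they give a lower bound of order $\sum_lr_lk_l/N$.

Put $\pi_l=c_*r_l\sqrt{k_l}/(ab_l\sqrt N)$. With probability $\pi_l$, draw $X$ from (14) using the $l$th triple and its own sign matrix $\Theta^{(l)}$. With the remaining probability put $X=0$. Since $ar_l^\alpha\ge1$, condition (17) shows that, for small $c_*$, we have $\sum_l\pi_l\le1/2$ and the law belongs to $\mathcal P_p$.

By (15) and orthogonality, the coefficient of $C_0$ on the normalized function $w_{r_lI}\otimes\bar w_{k_lJ}$ is $\omega_l\Theta^{(l)}_{IJ}$, where
$$\omega_l=\pi_l\,ab_l\,s_{r_l}c_\psi/\sqrt{r_lk_l}\asymp c_*N^{-1/2}.$$

The sign matrices are independent. The total information is therefore at most the sum over $l$ of the information about $\Theta^{(l)}$ given the other matrices. To bound the $l$th term, compare with the mixture whose $l$th component has independent fair signs. Its likelihood ratio relative to $X=0$ is at least $1/2$. Bounding the divergence by the chi-squared distance and applying Lemma 10, the $l$th term is
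$$\lesssim n\pi_l^2m^2a^2b_l^2/r_l=c_*^2r_lk_l .$$
For small $c_*$, Lemma 9 applies with $d=\sum_lr_lk_l$. This proves the claim.

*Choice of the triples.* Note that $a^q\sqrt N=\kappa^{\alpha p+3/2}$.

(i) If $\kappa<m$, then $\kappa^2/N<1/n$, which is already covered. Otherwise use one triple, with $b=a$ and $r=k\in[\kappa,2\kappa)$. The left side of (17) equals $2^p(k/\kappa)^{\alpha p+3/2}$, and we obtain the bound $\kappa^2/N$.

(ii) Let $p=p_*$. If $m>\log n$, then $L_n\kappa^2/N\le\delta$. If $m\le\log n$ and $n$ is bounded, the term $1/n$ suffices. In the remaining case choose a dyadic $\Lambda\asymp\kappa^2(\log n)^{-2/(2\alpha+1)}$. Use all dyadic $r\in[m,\sqrt\Lambda]$, with $k=\Lambda/r$ and $b=a(r/k)^\alpha$. There are $\asymp\log n$ such triples. Because $\alpha p_*=2\alpha-\frac12$, each contributes
$$2^p(\Lambda/\kappa^2)^{\alpha+1/2}\asymp1/\log n$$
to (17). We obtain the bound $\Lambda\log n/N\asymp L_n\kappa^2/N$.

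(iii) Let $p<1$ and $m\le\bar m$. Use one triple, with a fixed dyadic $r\ge\bar m$, $b=a$, and a dyadic $k\ge r$ of order $n^{1/(2\alpha p+1)}$. The left side of (17) is $\asymp k^{\alpha p+1/2}/\sqrt n\asymp1$, and we obtain the bound $k/n\asymp\delta$. ∎

### 6.5 Proof of Corollary 5

The covariance rates follow from Theorems 2 and 4, and the upper bound for the mean is (9).

Lemma 9 applies equally to mean functions. Let $k\asymp n^{1/(2\beta+1)}$ be dyadic and put $g_\Theta=\sum_J\Theta_J\bar w_{kJ}$. If $p\ge1$, take $X=c_*k^{-\beta}g_\Theta$. If $p<1$, take $X=g_\Theta$ with probability $c_*k^{-\beta}$ and $X=0$ otherwise. Both laws belong to $\mathcal P_p$ and have mean $c_*k^{-\beta}g_\Theta$.

Their divergences from the model $X=0$ are at most $mc_*^2k^{-2\beta}/(2\sigma_0^2)$ and $c_*^2k^{-2\beta}e^{m/\sigma_0^2}$ respectively. The information is thus at most $k/4$ for small $c_*$, which gives the lower bound $k^{-2\beta}$. ∎

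### 6.6 Proof of Theorem 6

Let $\mathcal R$ be the maximum risk, which we may assume finite. Put $k=\lceil(nm^2)^{1/(2\alpha p+2)}\rceil$ and $\pi_0=k^{-\alpha p}$. Fix integers $I\in[k,2k)$ and $J\in[2k,3k)$. The coefficient of the smoother on $\varphi_I\otimes\varphi_J$ has the form $a_0+\sum a_{ijl}Y_{ij}Y_{il}$, with weights depending only on the locations.

Consider the two processes that equal $c_*\eta(\varphi_I\pm\varphi_J)$ with probability $\pi_0$ and are zero otherwise, where $\eta$ is a fair sign. Both belong to $\mathcal P_p$ for small $c_*$. Their covariances differ by $2\pi_0c_*^2\Phi$, where $\Phi=\varphi_I\otimes\varphi_J+\varphi_J\otimes\varphi_I$ and $|\Phi|\le4$. Under each process, the bias of the coefficient is at most $\sqrt{\mathcal R}$. Therefore
$$\pi_0c_*^2\,\Big|\mathbb E\sum a_{ijl}\Phi(T_{ij},T_{il})-1\Big|\le\sqrt{\mathcal R}.$$

It follows that either $\mathcal R\ge\pi_0^2c_*^4/4$, or, by the Cauchy–Schwarz inequality, $\mathbb E\sum a_{ijl}^2\ge1/(32nm^2)$ for each of the $k^2$ pairs $(I,J)$. In the second case consider $X=0$. Given the locations, the products $\varepsilon_{ij}\varepsilon_{il}$ are uncorrelated with variance $\sigma_0^4$, so $\mathcal R\ge\sigma_0^4k^2/(32nm^2)$. Both alternatives give the stated bound. ∎

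## Appendix

### A.1 Proof of Lemma 7

If $m<6$, both claims follow from (6). Assume $m\ge6$, so that $p\ge1$ and $\nu\ge2$.

We have $\mathbb E(Q\mid X)=\sigma_0^2+h$, where
$$h=\frac{\nu-1}2\int_0^1\!\!\int_0^1\{X(s+y)-X(s)\}^2f(s)f(s+y)\{1-F(s,y)\}^{\nu-2}\,ds\,dy .$$
Here addition is modulo one, and $F(s,y)\in[f_0y,f_1y]$ is the design mass of the arc from $s$ to $s+y$. Also
$$\|X(\cdot+y)-X\|^2=4\sum_j\sin^2(\pi\lfloor j/2\rfloor y)\langle X,\varphi_j\rangle^2\lesssim\min\big(\|X\|^2,\ y\|X\|_{\mathcal H}^2\big).$$
Using $(1-F)^{\nu-2}\le e^{-f_0(\nu-2)y}$, we get $h\lesssim\min(\|X\|^2,\|X\|_{\mathcal H}^2/m)$.

For $y\le y_0=1/(2f_1\nu)$ we have $(1-F)^{\nu-2}\ge1/2$. Moreover, $\int_0^{y_0}\sin^2(\pi ly)\,dy\gtrsim y_0$ for all $l\ge m_0/2$. Altogether,
$$\|X_{\ge m_0}\|^2\lesssim h\lesssim\min\big(\|X\|^2,\ m^{-1/2}\|X\|\|X\|_{\mathcal H}\big). \tag{18}$$

Deleting the $j$th measurement changes the sum defining $Q$ by at most a constant times $Y_{j^-}^2+Y_j^2+Y_{j^+}^2$, where $j^-$ is the predecessor of $j$. The maps $j\mapsto j^\pm$ are bijections, so the Efron–Stein inequality gives $\operatorname{Var}(Q\mid X)\lesssim B^4/m$.

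By (18), (6) and $p\ge1$, the statistic $Q'$ of the independent partner curve satisfies $\mathbb E|Q'-\sigma_0^2|\lesssim m^{-1/2}$. Hence
$$\mathbb E\big(\sqrt m\,|Q-Q'-h|\ \big|\ X\big)\lesssim B^2 . \tag{19}$$

For $\ell\ge1$ we have $I_\ell\le2^{1-\ell}S$. By (18) and (19), $\mathbb E(S\mid X)\lesssim B\|X\|_{\mathcal H}+B^2$. The first claim now follows from (6), which also covers $\ell=0$.

In group $\ell<\bar\ell$ we have $\sqrt m\,h\le2^\ell+\sqrt m\,|Q-Q'-h|$. So (19) gives $\mathbb E(I_\ell h\mid X)\lesssim B^22^\ell/\sqrt m$. The same holds for $\ell=\bar\ell$, because $h\lesssim B^2$ and $2^{\bar\ell}\ge\sqrt m$. By (18) and Jensen's inequality,
$$\mathbb E\big(I_\ell\|X_{\ge m_0}\|^q\mid X\big)\lesssim B^q(2^\ell/\sqrt m)^{q/2}.$$
Multiplying by $\|X\|_{\mathcal H}^p$ and using (6) proves the second claim. ∎

### A.2 Proof of Lemma 8

We use two published inequalities, both with absolute constants and $d\ge2$.

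(I) (Bandeira, Boedihardjo and van Handel, 2023.) Let $H_i$ be fixed matrices with sides at most $d$, and let $g_i$ be independent standard normal variables. Then
$$\mathbb E\Big\|\sum g_iH_i\Big\|_{\rm op}\lesssim\sigma+v\log^{3/2}d,$$
where $\sigma^2=\max(\|\sum H_iH_i^\top\|_{\rm op},\|\sum H_i^\top H_i\|_{\rm op})$ and $v^2=\|\sum\operatorname{vec}(H_i)\operatorname{vec}(H_i)^\top\|_{\rm op}$.

(II) (Tropp, 2016.) For independent positive semidefinite matrices $P_i$ of order at most $d$,
$$\mathbb E\Big\|\sum P_i\Big\|_{\rm op}\lesssim\Big\|\sum\mathbb EP_i\Big\|_{\rm op}+\log d\ \mathbb E\max_i\|P_i\|_{\rm op}.$$

Condition on $\hat G$ throughout. All bounds will be uniform in $\hat G$. Put $H_i=I_{i\ell}\xi_i\xi_i'^\top/n'$, so that the $H_i$ are independent and centered and $W_\ell=\sum H_i$.

We have $\operatorname{Cov}(\xi\mid X)\preceq\nu^{-1}\int(\sigma_0^2+X^2)\tilde\varphi\tilde\varphi^\top f$. For any fixed matrix $H$, conditional independence and Lemma 7 therefore give
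$$\sum_i\mathbb E\langle H_i,H\rangle^2\lesssim\frac1{nm^2}\iint\mathbb E(I_\ell B_{st}^4)\,\{\tilde\varphi(s)^\top H\tilde\varphi(t)\}^2\,ds\,dt\lesssim\frac{\|H\|_F^2}{N_\ell}. \tag{20}$$
This proves the claim about the entries.

For each fixed integer $j\ge1$, the Marcinkiewicz–Zygmund inequality in Hilbert space and $|\tilde\varphi|^2\lesssim D$ give
$$\mathbb E(|\xi|^{2j}\mid X)\lesssim(D/m)^j\Big(1+\int|X|^{2j}\Big).$$
Taking $j$ large enough in terms of $\epsilon$ and $\beta$, we obtain
$$\chi^2:=\mathbb E\max_i\|H_i\|_F^2\le\big(n'\,\mathbb E\|H_1\|_F^{2j}\big)^{1/j}\lesssim n^{1/j}\delta^2\lesssim\delta^{2-\epsilon}.$$

Fix a rectangle $\Gamma$ with label $k$, and let $\sigma,v$ be the random quantities in (I) for the matrices $H_i^\Gamma$. For a unit vector $y$, the squared norm $|y^\top H_i^\Gamma|^2$ is a sum of at most $2k$ terms $\langle H_i,H\rangle^2$ with $\|H\|_F=1$. The same is true of $|H_i^\Gamma y|^2$. So (20) and (II) give
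$$\mathbb E\sigma^2\lesssim k/N_\ell+\chi^2\log D,\qquad\mathbb Ev^2\lesssim1/N_\ell+\chi^2\log D .$$
Write $\lambda_\Gamma=\max\{(k/N_\ell)^{1/2},\delta^{1-\epsilon}\}$. Gaussian symmetrization, (I), and $\log^{3/2}(2k)\lesssim\sqrt k$ yield
$$\mathbb E\|W_\ell^\Gamma\|_{\rm op}\lesssim(k/N_\ell)^{1/2}+\chi\log^2D\lesssim\lambda_\Gamma .$$

Let $y,y'$ be leading singular vectors of $W_\ell^\Gamma$. Replacing $H_i$ by an independent copy $\tilde H_i$ lowers $\|W_\ell^\Gamma\|_{\rm op}$ by at most $|y^\top(H_i-\tilde H_i)^\Gamma y'|$. The Efron–Stein inequality then gives $\operatorname{Var}\|W_\ell^\Gamma\|_{\rm op}\le4\mathbb Ev^2$.

Finally, put $\Xi_\ell=1+\max_\Gamma\|W_\ell^\Gamma\|_{\rm op}/\lambda_\Gamma$. Bounding the largest centered term by the sum of their absolute values,
$$(\mathbb E\Xi_\ell^2)^{1/2}\lesssim1+\sum_\Gamma\frac{(\operatorname{Var}\|W_\ell^\Gamma\|_{\rm op})^{1/2}}{\lambda_\Gamma}\lesssim1+\sum_{k\le D}\log(2k)\big(k^{-1/2}+\delta^{\epsilon/2}\log^{1/2}D\big)\lesssim1 .$$
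The last step uses that $k$ is dyadic and $\delta\asymp D^{-2\beta}$. ∎
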